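# The distribution of jumps in solutions to one-dimensional total variation deblurring problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the number and the distribution of the jumps produced by total variation deblurring on an interval as the regularization parameter $\alpha$ tends to zero. The kernel is even, with Fourier transform comparable to a log-concave function. Let $n$ be the number of eigenvalues of the blur above $\sqrt\alpha$. For sufficiently accurate data and a signal with non-zero slope almost everywhere, there are asymptotically $n/2$ jumps, and they follow an equilibrium measure which does not depend on the signal. If the signal also has flat parts, and some sloped part is non-monotone or reaches the boundary, then the jumps are twice as dense on the flat parts and alternate in sign there. For absolutely continuous signals of these kinds we obtain the exact asymptotic $L^1$ error. For rough noise of size $\alpha^\beta$, $0\le\beta<1/2$, the alternating pattern fills the interval.

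**Mathematics Subject Classification.** 26A45, 31A15, 41A10, 47A52, 49N45.

## 1. Introduction

Total variation regularization, introduced by Rudin, Osher and Fatemi [17], tends to turn smooth signals into staircases. Explanations were given by Ring [16], Nikolova [14] and Jalalzai [11], and, for finitely many measurements, by Boyer et al. [4] and Bredies and Carioni [5].

We study the deblurring problem
$$\min_{u\in BV(\Omega)}\ \tfrac12\|Ku-z\|^2+\alpha|u'|(\Omega),\qquad Ku(x)=\int_\Omega k(x-\xi)u(\xi)\,d\xi, \tag{P}$$
where $\Omega=(-1,1)$ and $\|\cdot\|$ is the norm of $L^2(\Omega)$. Ring [16, Prop. 5] proved that the solution $\bar u$ has zero derivative almost everywhere if $k$ is even and analytic, $K$ is injective, and $z\notin K(BV(\Omega))$. We ask how many steps this staircase has and where they lie. We give the answer as $\alpha\to0$, for even kernels whose Fourier transform is comparable to a log-concave function.

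Two examples illustrate the results. In both, $k$ is a Gaussian of any fixed width, the data $z=Ku_0$ are exact, and $\ell=\log(1/\alpha)/\log\log(1/\alpha)$.

First let $u_0\in W^{1,1}(\Omega)$ with $u_0'\ne0$ almost everywhere. Then $\bar u$ has asymptotically $\ell/4$ jumps. They follow the arcsine law, whatever the shape of $u_0$, and
$$\|\bar u-u_0\|_{L^1}\sim\frac{\pi}{\ell}\int_{-1}^1|u_0'(x)|\sqrt{1-x^2}\,dx. \tag{1.1}$$

Next let $u_0(x)=(\frac14-x^2)^+$. Formula (1.1) persists, but there are now asymptotically $5\ell/12$ jumps. Four fifths of them lie in $\{|x|>\frac12\}$, where $u_0$ vanishes identically. They are small and alternate in sign, so the solution rings on the flat background.

The general rule is as follows. The kernel determines a probability density $\omega$, given in (2.3), which is the arcsine density exactly when $k$ is entire. Let $n(t)$ be the number of eigenvalues of $K$ above $t$. For accurate data and signals satisfying conditions (S1) and (S2) of Section 4, the jumps have density $\frac12n(\sqrt\alpha)\,\omega$ where the signal slopes and $n(\sqrt\alpha)\,\omega$ where it is flat (Theorem 1). For rough noise of size $\alpha^\beta$, $0\le\beta<\frac12$, they have density $n(\alpha^{1-\beta})\,\omega$ everywhere (Theorem 2).

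The exact counts in Duval and Peyré [7] and De Castro, Duval and Petit [6] concern signals which are already sparse or piecewise constant. For other signals, the closest results we know come from Gaussian mixtures. Polyanskiy and Wu [15] bound the number of atoms of the maximum likelihood estimator by counting zeros of an analytic dual function, an idea which we also use. Han, Shen and Wu [8] obtain an upper bound of order $\log/\log\log$ on a compact interval. Ma, Wu and Yang [13] determine, up to constant factors, the number of atoms needed for a given accuracy. These results give orders of magnitude for positive measures. We obtain constants and limit distributions, and the doubled density is an effect of signs.

Our limit laws have classical relatives: those for Gauss quadrature nodes [18], for alternation points and zeros in best polynomial approximation [12, 3], and for poles of best rational approximants [2]. The use of subharmonic limits comes from that theory. The eigenvalue asymptotics which we need are essentially due to Widom [20].

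Section 2 relates $K$ to polynomial approximation. Section 3 contains the optimality system and two counting lemmas. Sections 4 and 5 treat accurate data and dominant noise.

## 2. The operator $K$ and the density $\omega$

We assume throughout that
$$k(x)=\int_{\mathbb R}e^{ix\xi}\kappa(\xi)\,d\xi,\qquad \kappa\text{ even},\qquad C^{-1}e^{-\psi}\le\kappa\le Ce^{-\psi}, \tag{K}$$
where $\psi:\mathbb R\to[0,\infty]$ is even, convex and finite near $0$, with $\psi(0)=0$ and $\psi\not\equiv0$. As $\xi\to\infty$, the quotient $\psi(\xi)/\xi$ increases to a limit $\gamma\in(0,\infty]$, and $k$ is holomorphic for $|\operatorname{Im}x|<\gamma$. Gaussians and the kernels $\sin(cx)/x$, $c>0$, have $\gamma=\infty$. The Lorentzian $1/(x^2+\gamma^2)$ is an example with finite $\gamma$.

With $\hat u(\xi)=\int_\Omega e^{-ix\xi}u\,dx$ we have
$$\langle Ku,u\rangle=\int_{\mathbb R}|\hat u|^2\kappa\,d\xi. \tag{2.1}$$
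Hence the compact selfadjoint operator $K$ is positive and injective. Let $\sigma_1\ge\sigma_2\ge\dots>0$ be its eigenvalues, fix orthonormal eigenfunctions $\phi_j$, and put $n(t)=\#\{j:\sigma_j>t\}$. Since $K1\ne0$,
$$\|u\|_\infty\le C\big(|u'|(\Omega)+\|Ku\|\big)\quad\text{for }u\in BV(\Omega). \tag{2.2}$$

We define a probability density on $\Omega$ by
$$\omega(x)=\frac{1}{\pi\sqrt{1-x^2}}\ \text{ if }\gamma=\infty,\qquad \omega(x)=\frac{c_\gamma}{\sqrt{\cosh\frac{2\pi}\gamma-\cosh\frac{2\pi x}\gamma}}\ \text{ if }\gamma<\infty, \tag{2.3}$$
and introduce the variables
$$\theta=\pi\int_{-1}^x\omega\in[0,\pi],\qquad y=\chi(x)=-\cos\theta\in[-1,1].$$
Sets, functions and measures are transferred between $x$, $\theta$ and $y$ without change of notation. The measure $\tau_0=\omega\,dx=d\theta/\pi$ is the arcsine measure in $y$. It is the Riesz measure of the continuous subharmonic function $G(y)=\log|y+\sqrt{y^2-1}|\ge0$, which vanishes on $[-1,1]$.

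On the ellipse $E(s)=\{G<s\}$ the Chebyshev polynomials satisfy $|T_j|\le e^{sj}$ and $|T_j'|\le j^2e^{sj}$. A holomorphic function bounded by $M$ on $E(s)$ has Chebyshev coefficients bounded by $2Me^{-sj}$.

If $\gamma=\infty$, then $\chi(x)=x$. If $\gamma<\infty$, then $\theta$, as a function of $e^{2\pi x/\gamma}$, is a Schwarz–Christoffel integral with prevertices $0,e^{-2\pi/\gamma},e^{2\pi/\gamma},\infty$. It maps $\{0<\operatorname{Im}x<\gamma/2\}$ onto a rectangle $(0,\pi)\times(0,\log\rho)$, which defines a number $\rho>1$. By reflection, $\chi$ maps $\{|\operatorname{Im}x|<\gamma/2\}$ conformally onto $E(\log\rho)$. Thus $\tau_0$ is the Green equilibrium measure of $[-1,1]$ in this strip.

For small $t>0$ let $L=\log(1/t)$, and put
$$\begin{aligned}&R=L/\gamma,\quad s_0=\tfrac12\log\rho&&\text{if }\gamma<\infty,\\ &R=\sup\{\xi:\psi(\xi)\le L\},\quad\rho=L/R,\quad s_0=1&&\text{if }\gamma=\infty.\end{aligned}$$
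In both cases $R=O(L)$, and convexity gives $\psi(\xi)\le L|\xi|/R$ for $|\xi|<R$. If $\gamma=\infty$, it also gives $\psi(\xi)\ge\rho|\xi|$ for $|\xi|>R$, $\rho\to\infty$, and $\rho(L)\le\rho(bL)\le b\rho(L)$ for $b\ge1$. We define
$$d=d(t)=\frac{L}{2\log\rho},\qquad\text{so that}\quad\rho^d=t^{-1/2}.$$
Then $d\to\infty$ as $t\to0$, and $d(t^b)\sim b\,d(t)$ for each $b>0$.

All limits below are taken along sequences, whose index we suppress. The next two lemmas express that, at accuracy $t$, the operator $K$ resolves the polynomials in $y$ of degree up to $d$.

**Lemma 1.** *Let $t\to0$ and $\langle Kp,p\rangle\le t^{-1+o(1)}$. Let $f=\sum_jf_j\,T_j\circ\chi$ be either $Kp$ or $\int_{-1}^xKp$. Then for every $\varepsilon>0$, eventually*
$$|f_j|\le e^{-s_0(j-(1+\varepsilon)d)}\quad\text{for all }j\ge(1+\varepsilon)d.$$

*Proof.* We have $Kp(x)=\int e^{ix\xi}\hat p\,\kappa\,d\xi$. By (2.1) and the Cauchy–Schwarz inequality,
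$$|Kp(x)|^2\le C\langle Kp,p\rangle\int_{\mathbb R}e^{2|\operatorname{Im}x||\xi|-\psi(\xi)}\,d\xi.$$
Choose $\varepsilon'\in(0,\frac12)$ with $(1+\varepsilon)(1-\varepsilon')>1$, and let $r=\rho^{1-\varepsilon'}$.

If $\gamma<\infty$, the convex hull of $\chi^{-1}(E(\log r))$ is relatively compact in $\{|\operatorname{Im}x|<\gamma/2\}$, and the integral is bounded there. If $\gamma=\infty$, then $E(\log r)$ lies in the disc $|x|\le r$. There the integral is at most $2Re^{2rR}+2/(\rho-2r)=e^{o(L)}$.

In either case $|f\circ\chi^{-1}|\le\rho^{d+o(d)}$ on $E(\log r)$. Hence eventually $|f_j|\le r^{(1+\varepsilon)d-j}$ for all $j$, and $r\ge e^{s_0}$. □

For $w\in L^2(\Omega)$ we define the moments
$$a_j(w)=\int_\Omega w\,(T_j\circ\chi)'\,dx=(-1)^{j+1}j\int_0^\pi w\sin j\theta\,d\theta. \tag{2.4}$$

**Lemma 2.** *Let $t\to0$, $\|w\|\le1$ and $\langle Kw,w\rangle\le t^{1+o(1)}$. Then for every $\varepsilon>0$, eventually*
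$$|a_j(w)|\le e^{-s_0((1-\varepsilon)d-j)}\quad\text{for all }j\le(1-\varepsilon)d.$$

*Proof.* Let $H=L/(2R)$, which equals $\gamma/2$ or $\rho/2$, and let $\Sigma=\{|\operatorname{Im}x|<H\}$. If $f$ is holomorphic and square integrable on $\Sigma$, and $\hat f$ is the Fourier transform of $f|_{\mathbb R}$, then
$$\|f\|_{L^2(\Sigma)}^2=\frac1{2\pi}\int_{\mathbb R}|\hat f|^2\,\frac{\sinh2H\xi}{\xi}\,d\xi.$$
Since $H$ is bounded away from zero, Parseval's identity gives
$$\Big|\int_\Omega fw\Big|^2\le C\|f\|^2_{L^2(\Sigma)}\int_{\mathbb R}(1+|\xi|)e^{-2H|\xi|}|\hat w|^2\,d\xi.$$
For $|\xi|<R$ we use $e^{-2H|\xi|}\le C\kappa$, and for $|\xi|>R$ we use $|\hat w|^2\le2$. The last integral is then at most $C(1+R)(\langle Kw,w\rangle+t)$. Therefore
$$\Big|\int_\Omega fw\Big|\le\rho^{-d+o(d)}\|f\|_{L^2(\Sigma)}. \tag{2.5}$$

It suffices to prove $|a_j(w)|\le\rho^{j-d+o(d)}$ uniformly for $j\le d$. If $\gamma<\infty$, this follows from (2.5), because
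$$\|(T_j\circ\chi)'\|_{L^2(\Sigma)}=\|T_j'\|_{L^2(E(\log\rho))}\le Cj^2\rho^j.$$

Let $\gamma=\infty$. The function $q(x)=\tanh(\pi x/2\rho)$ maps $\Sigma$ conformally onto the unit disc. Where $|q|\le\frac12$ we have $|x|\le0.4\rho$, so $|T_j(x)|\le(2|x|+1)^j\le\rho^j$ for large $\rho$. Thus $T_j=\sum_lb_lq^l$ with $|b_l|\le2^l\rho^j$. The partial sum $F=\sum_{l\le d}b_lq^l$ satisfies
$$\|F'\|_{L^2(\Sigma)}=\Big(\pi\sum_{l\le d}l|b_l|^2\Big)^{1/2}\le C^d\rho^j.$$
For $|x|\le2$ we have $|q|\le4/\rho$, hence $|T_j-F|\le2\rho^j(8/\rho)^d$. By Cauchy's estimate the same bound holds for $T_j'-F'$ on $\Omega$. We conclude by applying (2.5) to $F'$ and using $C^d=\rho^{o(d)}$. □

The lemmas contain the eigenvalue asymptotics, compare [20].

**Proposition 1.** *We have $n(t)\sim d(t)$ as $t\to0$.*

*Proof.* Let $Y$ be the span of $\phi_1,\dots,\phi_{n(t)}$. Suppose $n(t)>(1+2\varepsilon)d+1$ along a sequence. Then some $f\in Y$ with $\|f\|=1$ has $f_j=0$ for all $j\le(1+2\varepsilon)d$. We have $f=Kp$ with $\langle Kp,p\rangle\le1/t$, so Lemma 1 gives $\|f\|_\infty\to0$, a contradiction.

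Suppose $n(t)<m=\lfloor(1-2\varepsilon)d\rfloor$ along a sequence. Then some $w=\sum_{j=1}^mb_j\sin j\theta$ with $\|w\|=1$ is orthogonal to $Y$, so that $\langle Kw,w\rangle\le t$. Lemma 2 and (2.4) give $\sum|b_j|\to0$, again a contradiction. □

We shall use the following compactness theorem [10, Th. 4.1.9].

**(C)** Let $f$ be a sequence of holomorphic functions on a domain $X$, with $d^{-1}\log|f|$ locally uniformly bounded above. Then a subsequence of $d^{-1}\log|f|$ either tends to $-\infty$ locally uniformly, or converges in $L^1_{\rm loc}$ to a subharmonic function $\Phi$. In the second case
$$\limsup\,\max_A\,(d^{-1}\log|f|-\varphi)\le\max_A\,(\Phi-\varphi)$$
for every compact $A\subset X$ and continuous $\varphi$. Taking Laplacians, we see that the zero counting measures, divided by $d$, then converge to the Riesz measure of $\Phi$.

The next lemma says that a measure with small moments up to order $d$, and with too few atoms on some interval, has small moments beyond order $d$.

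**Lemma 3.** *Let $s>0$ and $d\to\infty$. Let $\mu$ be signed measures in the variable $y\in[-1,1]$, with bounded total variations, such that for every $\varepsilon>0$, eventually*
$$\Big|\int T_j\,d\mu\Big|\le Ce^{-s((1-\varepsilon)d-j)}\quad\text{for }0\le j\le(1-\varepsilon)d. \tag{2.6}$$
*Suppose that on a fixed open interval $J\subset(-1,1)$ the measure $\mu$ consists of $N_J$ atoms, where $\limsup N_J/d<\tau_0(J)$. Then there is $c>0$ such that, along a subsequence,*
$$\Big|\int F\,d\mu\Big|\le e^{-(s/2+c)d}\sup_{E(s/2)}|F| \tag{2.7}$$
*for all $F$ holomorphic near the closure of $E(s/2)$.*

*Proof.* Let $\mathcal C(\zeta)=\int(\zeta-y)^{-1}d\mu(y)$ and $X_0=E(s)\setminus[-1,1]$. The Chebyshev coefficients of $(\zeta-y)^{-1}$ are bounded by $2|\zeta^2-1|^{-1/2}e^{-jG(\zeta)}$. Using (2.6) for $j\le(1-\varepsilon)d$ and the bound on the total variation for larger $j$, we find
$$d^{-1}\log|\mathcal C|\le-G+o(1)\quad\text{locally uniformly in }X_0.$$

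Let $Q$ be the monic polynomial with simple zeros at the atoms in $J$. Along a subsequence, its zero counting measure divided by $d$ converges to a measure $\nu$ of mass less than $\tau_0(J)$. Then $d^{-1}\log|Q|$ converges to $U(\zeta)=\int\log|\zeta-y|\,d\nu(y)$, locally uniformly in $X_0$.

The function $Q\mathcal C$ is holomorphic in $X=X_0\cup J$ and locally bounded by $C^d$, so (C) applies to it. Suppose that there is a limit $\Phi$. Then $\Phi+G-U$ is subharmonic and non-positive on the connected set $X_0$. If it vanished identically, we would have $U=\Phi+G$ almost everywhere in $X$. This would give $\nu\ge\tau_0$ on $J$, which is false. Hence $\Phi+G-U<0$ on $X_0$.

In both alternatives of (C) we therefore obtain $|\mathcal C|\le e^{-(s/2+2c)d}$ on $\partial E(s/2)$ for some $c>0$. Now (2.7) follows from $\int F\,d\mu=\frac1{2\pi i}\oint_{\partial E(s/2)}F\mathcal C\,d\zeta$. □

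## 3. Optimality system and counting lemmas

By [16, Prop. 2], problem (P) has a unique solution $\bar u$ for every $z\in L^2(\Omega)$. We put
$$p=\frac{z-K\bar u}{\alpha},\qquad\lambda(x)=-\int_{-1}^xKp.$$
The function $\lambda$ is the multiplier of [16, Prop. 3].

**Proposition 2.** *The solution $\bar u$ is a step function with finitely many jumps $x_1<\dots<x_N$, of heights $c_i\ne0$, and*
$$\lambda(\pm1)=0,\qquad|\lambda|\le1,\qquad\lambda(x_i)=\operatorname{sign}c_i. \tag{O}$$
*Moreover, $\|Kp\|\le C_\varepsilon(1+\|p\|)^\varepsilon$ for every $\varepsilon>0$.*

*Proof.* The function $Kp$ is a subgradient of the total variation at $\bar u$. Hence $\langle Kp,u\rangle\le|u'|(\Omega)$ for all $u\in BV(\Omega)$, with equality for $\bar u$. Constant $u$ gives $\lambda(1)=0$, so that $\langle Kp,u\rangle=\int\lambda\,du'$. Functions with one jump give $|\lambda|\le1$.

Equality for $\bar u$ means that the positive and negative parts of $\bar u'$ are carried by $\{\lambda=1\}$ and $\{\lambda=-1\}$. These sets are finite, because $\lambda$ is analytic on $[-1,1]$ and vanishes at the endpoints.

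The last assertion follows from $\|\lambda\|_{C^l}\le C_l\|p\|$ and the interpolation inequality $\|\lambda'\|_\infty\le C_l\|\lambda\|_\infty^{1-1/l}\|\lambda\|_{C^l}^{1/l}$. □

We call $x_i$ a *reversal* if $i<N$ and $c_ic_{i+1}<0$. We compare three measures on $[-1,1]$:
$$\frac1d\sum_{i=1}^N\delta_{x_i},\qquad\frac1d\sum_{\text{reversals}}\delta_{x_i},\qquad\frac1d\sum_{\lambda'(x)=0}\delta_x. \tag{3.1}$$
Their weak limits along a common subsequence are denoted by $\nu$, $\nu^*$ and $\tau$. We write $\Lambda=\lambda\circ\chi^{-1}$.

**Lemma 4.** *Consider a sequence of problems (P) and of numbers $t\to0$ such that $\|p\|=O(1/t)$ and $N\ge1$. Let $d=d(t)$.*

1. *We have $|\partial_\theta\lambda|\le Cd$. For each $s\in(0,s_0)$, we have $|\Lambda|+|\Lambda'|\le e^{sd+o(d)}$ on $E(s)$.*
2. *The measures (3.1) have bounded masses, and $\nu^*\le\nu\le2\nu-\nu^*\le\tau$.*
3. *Let $J$ be an interval, relatively open in $[-1,1]$, on which $\tau\ge\tau_0$. Suppose that the oscillation of $\lambda$ on a fixed compact subinterval of $J$ stays bounded away from zero. Then $\tau\le\tau_0$ on all of $[-1,1]$.*

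*Proof.* 1. By Proposition 2, $\langle Kp,p\rangle\le t^{-1+o(1)}$, so Lemma 1 applies to $\lambda$. All Chebyshev coefficients of $\Lambda$ are also bounded by $2$. Summing the series gives $|\Lambda|+|\Lambda'|\le Cd^3e^{s(1+\varepsilon)d}$ on $E(s)$. As a function of $\theta$, $\lambda$ differs by $o(1)$ in $C^1$ from a cosine polynomial of degree at most $2d$. Bernstein's inequality gives the bound for $\partial_\theta\lambda$.

2\. We apply (C) to $\Lambda'$ on $E(s_0)$. By (O), $\max_{[-1,1]}|\Lambda'|\ge\frac12$, which excludes the limit $-\infty$. Thus every subsequence has a further subsequence with a subharmonic limit $\Phi$. In particular $\lambda'$ has $O(d)$ zeros in $[-1,1]$.

Every $x_i$ is such a zero. By Rolle's theorem there is another one between consecutive jumps of equal sign. An interval with $N_J$ jumps and $S_J$ reversals therefore contains at least $2N_J-S_J-1$ zeros. This gives $2\nu-\nu^*\le\tau$, and the other inequalities are clear.

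3\. Part 1 gives $\Phi\le G$, and the Riesz measure of $\Phi$ dominates $\tau$. Hence $\Phi-G$ is subharmonic on the domain $(E(s_0)\setminus[-1,1])\cup J$. By the oscillation hypothesis and (C), $\Phi\ge0=G$ at some point of $J$. The maximum principle gives $\Phi=G$ on this domain, hence almost everywhere in $E(s_0)$. So the Riesz measure of $\Phi$ is $\tau_0$, and $\tau\le\tau_0$. □

For $u_0\in BV(\Omega)$, let $(u_0')_a\in L^1(\Omega)$ be the absolutely continuous part of $u_0'$, and put $\Omega_1=\{(u_0')_a\ne0\}$. The next lemma bounds the number of jumps from below. Its first part adapts the one-sided form of Bohr's inequality due to Hörmander [9].

**Lemma 5.** *Let $u_0\in BV(\Omega)$ and $D\to\infty$. Let $\bar u$ be step functions, with jumps $x_i$, such that $w=\bar u-u_0\to0$ in $L^1$, $|\bar u'|(\Omega)\to|u_0'|(\Omega)$, and $D^{-1}\sum\delta_{x_i}\rightharpoonup\nu$. Suppose that*
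$$\max_{j\le(1-\varepsilon)D}|a_j(w)|=o(D^{-2})\quad\text{for every }\varepsilon>0.$$
*Define $v=D\omega w/(u_0')_a$ on $\Omega_1$.*

1. *We have $(|v|-1)^+\to0$ in measure on $\Omega_1$.*
2. *For closed intervals $J\subset[-1,1]$ and intervals $\Delta\subset[-2,2]$,*
$$\limsup\tau_0\big(J\cap\Omega_1\cap\{v\in\Delta\}\big)\le|\Delta|\,\nu(J).$$
*Consequently $\nu\ge\frac12\tau_0$ on $\Omega_1$.*
3. *If $u_0\in W^{1,1}(\Omega)$, then $D|w|$ has majorants which converge in $L^1(\tau_0)$ to a constant multiple of $|u_0'|/\omega$.*

*Proof.* We work in the variable $\theta$, on the circle $\mathbb T=\mathbb R/2\pi\mathbb Z$. Let $W$ be the odd extension of $w$, and let $M_0$ be the even extension of the measure $u_0'$. The absolutely continuous part of $M_0$ has density $g=(u_0')_a/(\pi\omega)$, so that $v=DW/(\pi g)$.

The measure $M=M_0+W'$ is the even extension of $\bar u'$, together with atoms $2w(-1+)$ at $0$ and $-2w(1-)$ at $\pi$. These atoms tend to zero, since traces are continuous under strict convergence [1, Th. 3.88]. Thus $M\rightharpoonup M_0$ and $|M|(\mathbb T)\to|M_0|(\mathbb T)$. It follows that $M^\pm\rightharpoonup M_0^\pm$.

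1\. Let $h(\theta)=(\pi-\theta)/2\pi$ on $(0,2\pi)$, so that $W=h*W'$. Let $m=\lfloor(1-\varepsilon)D\rfloor$, and let $F_m=\sum_{|j|<m}(1-|j|/m)e^{ij\theta}$ be the Fejér kernel. By Vaaler's theorem [19, Th. 18], there is an odd trigonometric polynomial $V_m$ of degree less than $m$ with $|h-V_m|\le F_m/2m$. The kernels
$$B_\pm=\frac{F_m}{2\pi}\pm\frac m\pi(h-V_m)$$
have integral $1$ and satisfy $0\le B_\pm\le F_m/\pi$. They are therefore approximate identities.

By (2.4), the Fourier coefficients of $W'$ of order less than $m$ are $o(D^{-2})$. Hence, with errors tending to zero in $L^\infty$,
$$F_m*(M-M_0)=o(1),\qquad B_\pm*(M-M_0)=\pm\frac m\pi W+o(1). \tag{3.2}$$
In particular,
$$\mp\frac m\pi W\le B_\pm*M_0+B_\pm*M^-+o(1).$$

Let $A\subset\{g>0\}$ be compact and null for the singular part of $M_0$. Such sets exhaust $\{g>0\}$ in measure. Since $B_\pm*M^-\rightharpoonup M_0^-$ and $M_0^-(A)=0$, we have $\int_AB_\pm*M^-\to0$. The same argument disposes of the singular part of $M_0$, so $B_\pm*M_0\to g$ in $L^1(A)$. Thus $(\frac m\pi|W|-g)^+\to0$ in $L^1(A)$. The set $\{g<0\}$ is treated symmetrically, and $\varepsilon$ was arbitrary.

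2\. We use the right-continuous representative of $u_0$. Its derivative in $\theta$ is $g$ almost everywhere. By the theorems of Egorov and Lusin, there are $r>0$ and a compact set $A\subset\Omega_1$ with $\tau_0(\Omega_1\setminus A)<\varepsilon$ such that
$$|u_0(\theta')-u_0(\theta)|\ge(1-\varepsilon)|g(\theta)||\theta'-\theta|,\qquad|g(\theta')-g(\theta)|\le\varepsilon|g(\theta)|$$
whenever $\theta,\theta'\in A$ and $|\theta'-\theta|\le r$.

Cut $J$ at the jumps and at the points of a grid of mesh $r$. This produces at most $(\nu(J)+o(1))D$ pieces. Suppose that $\theta,\theta'\in A$ lie inside the same piece and that $v(\theta),v(\theta')\in\Delta$. Since $\bar u$ is constant there,
$$|u_0(\theta')-u_0(\theta)|=|W(\theta')-W(\theta)|\le\frac\pi D|g(\theta)|(|\Delta|+2\varepsilon).$$
So $A\cap\{v\in\Delta\}$ meets each piece in a set of $\tau_0$-measure at most $(|\Delta|+2\varepsilon)/((1-\varepsilon)D)$. Summing and letting $\varepsilon\to0$ proves the inequality. With $\Delta=[-1-\varepsilon,1+\varepsilon]$ and part 1, it yields $\tau_0(J\cap\Omega_1)\le2\nu(J)$.

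3\. Here $M_0=g\,d\theta$. By (3.2), $\frac1{2\pi}F_m*|M|\ge|\frac1{2\pi}F_m*g|-o(1)$, and the right side tends to $|g|$ in $L^1$. The integral of the left side tends to $\int|g|$. Hence the left side also tends to $|g|$ in $L^1$. The assertion follows from
$$m|W|\le F_m*(|M|+|M_0|)+o(1),$$
which is again a consequence of (3.2). □

## 4. The case of accurate data

Let $\Omega_0$ be the largest open subset of $\Omega$ on which $u_0$ is locally constant. We take $\Omega_1$ disjoint from $\Omega_0$, and consider the following conditions.

**(S1)** The set $\Omega_0\cup\Omega_1$ has full measure in $\Omega$.

**(S2)** There is a non-empty interval $(a,b)\subset\Omega\setminus\Omega_0$ such that $u_0$ is not monotone on $(a,b)$, or $a=-1$, or $b=1$.

Both hold, with $\Omega_0=\emptyset$, if $(u_0')_a\ne0$ almost everywhere. The signal may have jumps and a Cantor part, and the sign of its slope need only be measurable.

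**Theorem 1.** *Assume (K), and let $u_0\in BV(\Omega)$ satisfy (S1) and (S2). Let $\alpha\to0$, and suppose that $(z-Ku_0)/\sqrt\alpha$ remains in a compact subset of $L^2(\Omega)$. Put $n=n(\sqrt\alpha)$.*

1. *Weakly on $[-1,1]$,*
$$\frac1n\sum_{i=1}^N\delta_{x_i}\rightharpoonup\frac{1+\mathbf 1_{\Omega_0}}2\,\omega\,dx,\qquad\frac1n\sum_{\text{reversals}}\delta_{x_i}\rightharpoonup\mathbf 1_{\Omega_0}\,\omega\,dx.$$
*In particular $N\sim\frac12\big(1+\int_{\Omega_0}\omega\big)\,n$.*
2. *For every measurable $A\subset\Omega_1$ and every interval $\Delta\subset[-1,1]$,*
$$\operatorname{meas}\Big\{x\in A:\ \frac{n\,\omega\,(\bar u-u_0)}{(u_0')_a}\in\Delta\Big\}\to\frac{|\Delta|}2\operatorname{meas}(A).$$
3. *If moreover $u_0\in W^{1,1}(\Omega)$, then*
$$n\,\|\bar u-u_0\|_{L^1}\to\frac12\int_\Omega\frac{|u_0'|}{\omega}\,dx.$$

*Proof.* Put $t=\sqrt\alpha$ and $w=\bar u-u_0$. By Proposition 1 we may replace $n$ by $d=d(t)$. Since all limits will be identified, we may pass to subsequences freely. In particular we assume $(z-Ku_0)/t\to e$ in $L^2(\Omega)$.

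*Step 1: convergence.* The set $K(BV(\Omega))$ is dense in $L^2(\Omega)$. Comparing $\bar u$ with $u_0+tu_1$, where $Ku_1$ is close to $e$, we obtain
$$\limsup\Big(\frac\alpha2\|p\|^2+|\bar u'|(\Omega)\Big)\le|u_0'|(\Omega).$$
Thus $\|Kw\|=O(t)$, and $w$ is bounded in $BV(\Omega)$ by (2.2). Compactness and the injectivity of $K$ give $w\to0$ in $L^2$. Lower semicontinuity then gives $|\bar u'|(\Omega)\to|u_0'|(\Omega)$ and $t\|p\|\to0$. Consequently
$$\int\lambda\,du_0'=|\bar u'|(\Omega)-\langle p,Kw\rangle\to|u_0'|(\Omega). \tag{4.1}$$
Since $|\lambda|\le1$, this means that $\lambda\to\pm1$ in $L^1((u_0')^\pm)$. In particular $|\lambda|\to1$ in measure on $\Omega_1$.

Lemmas 2 and 4 now apply, and so does Lemma 5 with $D=d$. Let $\nu,\nu^*,\tau$ be limits of the measures (3.1).

*Step 2: the sloped part.* Between a reversal and the next jump, $\lambda$ passes from $\pm1$ to $\mp1$. By Lemma 4.1, this step contains a set of $\tau_0$-measure at least $c/d$ on which $|\lambda|\le\frac12$. Step 1 and (S1) therefore give $\nu^*(J)\le C\tau_0(J\cap\Omega_0)$ for all relatively open intervals $J$. So $\nu^*$ is carried by $\Omega_0$. By Lemmas 4.2 and 5.2,
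$$\tau\ge2\nu\ge\tau_0\quad\text{on }[-1,1]\setminus\Omega_0.$$

Let $J$ be the interval from (S2), with those of its endpoints added which equal $\pm1$. If $u_0$ is not monotone on $J$, then both $(u_0')^+$ and $(u_0')^-$ charge some compact subinterval. By Step 1, $\lambda$ takes values near $1$ and near $-1$ there. If $J$ contains an endpoint of $\Omega$, then on some compact subinterval $\lambda$ takes the value $0$ and values of modulus near $1$. In either case Lemma 4.3 applies, and we get
$$\tau\le\tau_0\ \text{ on }[-1,1],\qquad\nu=\tfrac12\tau_0\ \text{ on }[-1,1]\setminus\Omega_0. \tag{4.2}$$

*Step 3: the flat part.* We know that $\nu\le\tau\le\tau_0$. Suppose that $\nu\ne\tau_0$ on $\Omega_0$. Then $\nu(\bar J)<\tau_0(J)$ for some open interval $J\subset\Omega_0$.

Extend $w$ by zero, and let $\mu$ be its distributional derivative in the variable $y$. Then $\int T_j\,d\mu=-a_j(w)$, so (2.6) holds with $s=s_0$ by Lemma 2. The total variations of $\mu$ are bounded, and on $J$ the measure $\mu$ consists of the jumps of $\bar u$. Along a subsequence, Lemma 3 with $F=T_j$ gives
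$$|a_j(w)|\le e^{-cd/2}\quad\text{for }j\le D:=(1+c/s_0)\,d.$$
Lemma 5.2, applied with this larger $D$, yields $\nu\ge\frac12(1+c/s_0)\tau_0$ on $\Omega_1$. Since $\tau_0(\Omega_1)>0$, this contradicts (4.2).

Hence $\nu=\tau_0$ on $\Omega_0$. The inequalities $\nu^*\le\nu$ and $2\nu-\nu^*\le\tau_0$ then give $\nu^*=\tau_0$ on $\Omega_0$. This proves part 1.

*Step 4: the error.* Let $v$ be as in Lemma 5, with $D=d$. For an interval $\Delta\subset[-2,2]$, let $q_\Delta$ be a weak-$*$ limit of the indicators of $\Omega_1\cap\{v\in\Delta\}$. Lemma 5.2, part 1 and Lebesgue differentiation give $q_\Delta\le|\Delta|/2$ almost everywhere on $\Omega_1$.

If $\Delta\subset[-1,1]$, we split $[-1-\varepsilon,1+\varepsilon]$ into $\Delta$ and two further intervals. By Lemma 5.1, the three corresponding limits add up to $1$ on $\Omega_1$. Thus $q_\Delta\ge|\Delta|/2-\varepsilon$, which proves part 2.

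Finally let $u_0\in W^{1,1}(\Omega)$. By Lemma 5.3 and the boundedness of $1/\omega$, the functions $d|w|$ are uniformly integrable and tend to zero in $L^1(\Omega\setminus\Omega_1)$. On $\Omega_1$ they equal $|v||u_0'|/\omega$. By part 2, $\min(|v|,1)$ tends weakly-$*$ to $\frac12$ there. Together with Lemma 5.1, this gives part 3. □

**Remark 1.** The hypothesis on the data covers exact data and all errors of norm $o(\sqrt\alpha)$. It also covers $z=Ku_0+\eta e$ with a fixed $e\in L^2(\Omega)$ and $\eta=O(\sqrt\alpha)$.

**Remark 2.** The jumps in $\Omega_0$ are numerous but small. Since $|\bar u'|\rightharpoonup|u_0'|$, their total height on a compact subset of $\Omega_0$ tends to zero. Condition (S2) cannot simply be omitted, as a constant signal shows. We do not determine the limit when (S1) or (S2) fails.

We record two important special cases.

**Proposition 3 (Gaussian and Lorentzian blur).** *Let $z=Ku_0$, where $u_0\in BV(\Omega)$ and $(u_0')_a\ne0$ almost everywhere. As $\alpha\to0$,*
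$$N\sim\frac{\log(1/\alpha)}{4\log\log(1/\alpha)}\ \text{ for }k(x)=e^{-cx^2},\qquad N\sim\frac{\log(1/\alpha)}{8\log\rho}\ \text{ for }k(x)=\frac1{x^2+\gamma^2}.$$
*In both cases $N^{-1}\sum\delta_{x_i}\rightharpoonup\omega\,dx$, with the respective density from (2.3).*

*Proof.* For the Gaussian, $\psi$ is a multiple of $\xi^2$. So $\rho$ is a multiple of $\sqrt L$, and $d\sim L/\log L$. For the Lorentzian, $\psi=\gamma|\xi|$ and $\rho$ is constant. We apply Theorem 1 and Proposition 1 with $L=\frac12\log(1/\alpha)$. □

The same computation gives (1.1). It also gives the second example of the introduction, where $\int_{\Omega_0}\omega=\frac23$.

## 5. The case of dominant noise

We call $e\in L^2(\Omega)$ *rough* if, for every $\varepsilon>0$, we have $|\langle e,\phi_j\rangle|\ge\sigma_j^\varepsilon$ for all large $j$. The following theorem includes fixed rough data, by taking $u_0=0$ and $\eta=1$.

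**Theorem 2.** *Assume (K). Let $u_0\in BV(\Omega)$, let $e$ be rough, and fix $\beta\in[0,\frac12)$. Let $\alpha\to0$ and $z=Ku_0+\eta e$, where $\alpha^\beta\le\eta\le1$. Put $n=n(\alpha/\eta)$. Then, weakly on $[-1,1]$,*
$$\frac1n\sum_{i=1}^N\delta_{x_i}\rightharpoonup\omega\,dx,\qquad\frac1n\sum_{\text{reversals}}\delta_{x_i}\rightharpoonup\omega\,dx.$$
*In particular $N\sim n$, and all but $o(N)$ jumps are reversals.*

*Proof.* Put $t=\alpha/\eta\in[\alpha,\sqrt\alpha]$, $d=d(t)$ and $w=\bar u-u_0$. Comparing $\bar u$ with $u_0$ gives $\|K\bar u-z\|=O(\eta)$. Hence $\|p\|=O(1/t)$ and $\|Kw\|=O(\eta)$. By Proposition 2, $\|Kp\|\le t^{o(1)}$.

We first show that $w$ is large. From $Kw=\eta(e-tp)$ we get
$$\sigma_j\langle w,\phi_j\rangle=\eta\Big(\langle e,\phi_j\rangle-\frac t{\sigma_j}\langle Kp,\phi_j\rangle\Big).$$
Fix a small $\varepsilon>0$. By Proposition 1 and $d(t^b)\sim b\,d(t)$, there is eventually an index $j$ with $t^{1-2\varepsilon}<\sigma_j\le t^{1-3\varepsilon}$. For this $j$, the first term in the bracket has modulus at least $t^\varepsilon$, and the second has modulus at most $t^{2\varepsilon+o(1)}$. Thus $\|w\|\ge\frac12\eta\,t^{4\varepsilon-1}$. Since $\varepsilon$ is arbitrary,
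$$\|w\|\ge\eta\,t^{-1+o(1)}. \tag{5.1}$$

This has two consequences. First, $\langle Kw,w\rangle\le\|Kw\|\|w\|\le t^{1+o(1)}\|w\|^2$, so Lemma 2 applies to $w/\|w\|$. Second, $\eta/t=\eta^2/\alpha\ge t^{-(1-2\beta)}$ and $1/t\ge e^{2s_0d}$. So eventually
$$\|w\|\ge e^{sd},\qquad s=\tfrac12(1-2\beta)s_0.$$
By (2.2), the total variation $\Gamma=|\bar u'|(\Omega)$ then satisfies $\|w\|+\|\bar u\|_\infty\le C\Gamma$. In particular $N\ge1$, and Lemma 4 applies. Let $\nu,\nu^*,\tau$ be limits of the measures (3.1).

Extend $\bar u/\Gamma$ by zero, and let $\mu$ be its distributional derivative in $y$. These measures have bounded total variations, and
$$\Big|\int T_j\,d\mu\Big|\le\frac{|a_j(w)|+|a_j(u_0)|}{\Gamma}\le C\frac{|a_j(w)|}{\|w\|}+Ce^{-sd}.$$
Here we used that $a_j(u_0)$ is bounded in $j$, by integration by parts. Thus (2.6) holds. On the other hand, (O) gives $\int\Lambda\,d\mu=1$.

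If $\nu(\bar J)<\tau_0(J)$ for some open interval $J$, then Lemmas 3 and 4.1 give, along a subsequence,
$$1\le e^{-(s/2+c)d}\,e^{sd/2+o(d)}\to0.$$
This is impossible, so $\nu\ge\tau_0$, and therefore $\tau\ge\tau_0$. The oscillation of $\lambda$ on $[-1,1]$ is at least $1$. Lemma 4.3 with $J=[-1,1]$ gives
$$\tau_0\le\nu\le2\nu-\nu^*\le\tau\le\tau_0.$$
Hence $\nu=\nu^*=\tau_0$, and Proposition 1 completes the proof. □

**Proposition 4 (Brownian noise).** *Assume (K). Let $u_0\in BV(\Omega)$ satisfy $(u_0')_a\ne0$ almost everywhere, and let $e$ be a Brownian motion on $[-1,1]$ with $e(-1)=0$. Almost surely $e$ is rough, and for every $\beta\ge0$ the solutions with data $z=Ku_0+\alpha^\beta e$ satisfy*
$$\lim_{\alpha\to0}\frac{N}{n(\alpha)}=\begin{cases}1-\beta&\text{if }\beta<\frac12,\\[2pt]\frac14&\text{if }\beta\ge\frac12.\end{cases}$$

*Proof.* The variable $\langle e,\phi_j\rangle$ is Gaussian with standard deviation $\|\Psi_j\|$, where $\Psi_j(x)=\int_x^1\phi_j$. Since $\phi_j=K\phi_j/\sigma_j$, we have $\|\Psi_j\|_{H^l}\le C_l/\sigma_j$. The interpolation inequality
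$$1=\|\Psi_j'\|\le C_l\|\Psi_j\|^{1-1/l}\|\Psi_j\|_{H^l}^{1/l}$$
then gives $\|\Psi_j\|\ge c_\varepsilon\sigma_j^{\varepsilon/2}$. So the event $|\langle e,\phi_j\rangle|<\sigma_j^\varepsilon$ has probability at most $C_\varepsilon\sigma_j^{\varepsilon/2}$. These probabilities are summable, because $n(t)=O(\log(1/t))$. By the Borel–Cantelli lemma, $e$ is almost surely rough. The limits follow from Theorems 1 and 2 and from $n(\alpha^b)\sim b\,n(\alpha)$. □

**Remark 3.** The limit in Proposition 4 is discontinuous at $\beta=\frac12$. As the noise passes the level $\sqrt\alpha$, the number of jumps doubles, while their normalized distribution remains $\omega\,dx$. The transition range, in which $\eta^2/\alpha$ tends to infinity more slowly than every power of $1/\alpha$, is not covered by our theorems.

## References

[1] L. Ambrosio, N. Fusco and D. Pallara, *Functions of Bounded Variation and Free Discontinuity Problems.* Oxford University Press (2000).

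[2] L. Baratchart, H. Stahl and F. Wielonsky, Asymptotic error estimates for $L^2$ best rational approximants to Markov functions. *J. Approx. Theory* **108** (2001) 53–96.

[3] H.-P. Blatt, E.B. Saff and M. Simkani, Jentzsch–Szegő type theorems for the zeros of best approximants. *J. London Math. Soc.* **38** (1988) 307–316.

[4] C. Boyer, A. Chambolle, Y. De Castro, V. Duval, F. de Gournay and P. Weiss, On representer theorems and convex regularization. *SIAM J. Optim.* **29** (2019) 1260–1281.

[5] K. Bredies and M. Carioni, Sparsity of solutions for variational inverse problems with finite-dimensional data. *Calc. Var. Partial Differential Equations* **59** (2020) 14.

[6] Y. De Castro, V. Duval and R. Petit, Exact recovery of the support of piecewise constant images via total variation regularization. arXiv:2307.03709.

[7] V. Duval and G. Peyré, Exact support recovery for sparse spikes deconvolution. *Found. Comput. Math.* **15** (2015) 1315–1355.

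[8] Y. Han, Y. Shen and Y. Wu, Self-regularization and structural adaptation of NPMLE for Gaussian mixture models in all dimensions. arXiv:2610.40566.

[9] L. Hörmander, A new proof and a generalization of an inequality of Bohr. *Math. Scand.* **2** (1954) 33–45.

[10] L. Hörmander, *The Analysis of Linear Partial Differential Operators I.* Springer (1983).

[11] K. Jalalzai, Some remarks on the staircasing phenomenon in total variation-based image denoising. *J. Math. Imaging Vision* **54** (2016) 256–268.

[12] M.I. Kadec, On the distribution of points of maximum deviation in the approximation of continuous functions by polynomials. *Uspekhi Mat. Nauk* **15** (1960) 199–202.

[13] Y. Ma, Y. Wu and P. Yang, On the best approximation by finite Gaussian mixtures. arXiv:2404.08913.

[14] M. Nikolova, Local strong homogeneity of a regularized estimator. *SIAM J. Appl. Math.* **61** (2000) 633–658.

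[15] Y. Polyanskiy and Y. Wu, Self-regularizing property of nonparametric maximum likelihood estimator in mixture models. arXiv:2008.08244.

[16] W. Ring, Structural properties of solutions to total variation regularization problems. *ESAIM: M2AN* **34** (2000) 799–810.

[17] L. Rudin, S. Osher and E. Fatemi, Nonlinear total variation based noise removal algorithms. *Physica D* **60** (1992) 259–268.

[18] G. Szegő, *Orthogonal Polynomials*, 4th edn. American Mathematical Society (1975).

[19] J.D. Vaaler, Some extremal functions in Fourier analysis. *Bull. Amer. Math. Soc.* **12** (1985) 183–216.

[20] H. Widom, Asymptotic behavior of the eigenvalues of certain integral equations II. *Arch. Rational Mech. Anal.* **17** (1964) 215–229.
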